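# Sharp Regret Bounds Quantify the Speedup of Periodical Moving Average over Gradient Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient accumulation (GA) spends $K$ gradient evaluations on one parameter update. The AdamW-PMA optimizer of Liu et al. [2025] updates after every evaluation, but its stated regret bound over $T$ periods has order $K^2\sqrt T/(1-\beta_1)$ and therefore shows no benefit from doing so. We prove that, with a tuned decaying learning rate and a long second-moment memory, its worst-case regret on convex problems is
$$\Theta\Big(\sqrt T\,\big(K^{-1/2}+\beta_1^{7/2}\big)\Big)$$
for large $T$, uniformly over $K\ge1$ and $\beta_1\in[0,1)$. The upper bound allows nonsmooth objectives and stochastic gradients, and the lower bound uses exact gradients. For $\beta_1=O(K^{-1/7})$ the rate is optimal for $KT$ gradient evaluations and is smaller, by a factor of order $\sqrt K$, than any deterministic GA method can guarantee. For larger $\beta_1$, a resonance with the periodic learning rate limits the gain.

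## 1 INTRODUCTION

When a large batch does not fit in memory, GA processes $K$ micro-batches at the same parameter vector and then takes one step. Liu et al. [2025] proposed the *Periodical Moving Average* (PMA), which builds Adam's moments from the same micro-batches but also takes small steps along the way. They report about twofold faster post-training of language models.

Their main theorem does not account for this speedup, since its regret bound increases with $K$. Existing regret analyses of Adam-type methods do not account for it either. Their bounds deteriorate with the memory of the momentum, which for PMA is about $K/(1-\beta_1)$ steps.

In this paper we determine how much the intermediate steps help in the worst case. We make three contributions:

- We prove a regret bound for AdamW-PMA that *decreases* with $K$. Its leading term has no logarithm and no factor $1/(1-\beta_1)$ (Theorem 1).
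- We prove a lower bound that matches this leading term up to an absolute constant, jointly in the period, the momentum, the learning rate and the horizon (Theorem 2).
- We deduce that, at high accuracy and in the worst case, PMA needs fewer periods than optimal GA by a factor of order $\min\{K,\beta_1^{-7}\}$ (Section 4.2).

## 2 PRELIMINARIES

### 2.1 BACKGROUND: ADAMW-PMA

We identify step $n=(t-1)K+j$ with the pair $(t,j)$, where $t$ is the period and $1\le j\le K$. The gradient $g_n$ is evaluated at $x_n$. Operations on vectors are coordinatewise, and the moments start at $m=v=0$.

At a *large step* ($j=1$), the algorithm sets
$$m\leftarrow\beta_1m+(1-\beta_1)g_n/K,\qquad v\leftarrow\beta_2v+(1-\beta_2)g_n^2/K,$$
moves with learning rate $\gamma_t$, and then multiplies $m$ and $v$ by $K$. At a *small step* ($j\ge2$), it sets
$$m\leftarrow\tfrac{j-1}{j}m+\tfrac{1-\beta_1}{j}g_n,\qquad v\leftarrow\tfrac{j-1}{j}v+\tfrac{1-\beta_2}{j}g_n^2,$$
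and moves with learning rate $\gamma_t/\sqrt K$. The direction is always $-\hat m/\sqrt{\hat v}$, where $\hat m=m/(1-\beta_1^t)$, $\hat v=v/(1-\beta_2^t)$ and $0/0=0$.

This is Algorithm 1 of Liu et al. [2025], read with two conventions. The run begins with a large step, so that the bias correction is defined. The factor $K$ is applied to the stored moments, as their Section 3.2.1 describes. As in their proof, the stabilizer and the weight decay are zero.

Their regret is measured at the points from which large steps are taken. In our indexing it is
$$R_K(T)=\sum_{t=1}^T\big(f(x_{t,1})-f(x^*)\big).$$

### 2.2 THE EXISTING GUARANTEE

For convex $f$, bounded gradients, bounded iterates and $\sqrt{1-\beta_2}\le1-\beta_1$, Theorem 1 of Liu et al. [2025] states, in their notation,
$$R_K(T)\le\frac{\sqrt KD^2}{2\gamma(1-\beta_1)}\sum_i\sqrt{T\hat v_{T,K,i}}+\frac{(1+\gamma)K^{3/2}G_\infty}{2(1-\beta_1)}\sum_i\|g_{1:KT,i}\|_2+\frac{D_\infty^2G_\infty(K-1)}{2(1-\beta_1)}.$$
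In the worst case the middle term has order $K^2\sqrt T/(1-\beta_1)$.

The statement needs further hypotheses. Take $K=1$, $\beta_1=0$, a constant learning rate $\gamma$ and $f(x)=|x|$, smoothed near zero if desired. From $\gamma/2$ the iterates alternate between $\pm\gamma/2$, so the regret is linear.

Decay alone does not repair it. With $K=1$ and $\beta_1=\beta_2=0$ the method is sign descent, which can fail on convex functions for all learning rates [Karimireddy et al., 2019]. We therefore use inverse-square-root decay, as in Kingma and Ba [2015], and a second-moment memory of at least the horizon, as in Défossez et al. [2022].

## 3 METHODOLOGY: AN ENERGY ANALYSIS

### 3.1 HIGH-LEVEL IDEA

The following picture is informal and is not used in the proofs.

**Dissipation within a Period.** The effective learning rate falls like $j^{-1/2}$ during a period. This acts as friction, and convexity limits the growth of an oscillating momentum to about $j^{1/6}$.

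**Resonance between Periods.** At a period boundary, the momentum is multiplied by $\beta_1$ and the learning rate is reset. An oscillation can recover the lost momentum between steps $\beta_1^6K$ and $K$, and so sustain itself. The resulting error is proportional to $\beta_1^{10}$. If the squared gradients are concentrated in the first $\beta_1^6K$ steps, the adaptive step size is larger by a factor $\beta_1^{-3}$. Together these give the exponent $7$.

### 3.2 DETAILED FORMULATION

Write $\beta=\beta_1$ and $w_n=w_j=j^{-1/2}$. Let $b_n=\beta$ if $j=1$, and $b_n=1$ otherwise. Starting from zero, define
$$M_n=b_nM_{n-1}+g_n,\qquad U_n=U_{n-1}+\beta_2^{1-t}g_n^2 .$$
By induction, the moments used at step $n$ are $(1-\beta)M_n$ and $(1-\beta_2)\beta_2^{t-1}U_n$, both divided by $K$ if $j=1$ and by $j$ otherwise. For $\gamma_t=\gamma/\sqrt{t+t_0}$, the algorithm is therefore exactly
$$x_{n+1}=x_n-w_n\eta_nM_n,\qquad \eta_n=\alpha_t/\sqrt{U_n},\tag{1}$$
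where
$$\alpha_t=\frac{\alpha}{1-\beta^t}\sqrt{\frac{t\sigma_t}{t+t_0}},\qquad\alpha=\frac{\gamma(1-\beta)}{\sqrt K},\qquad\sigma_t=\frac1t\sum_{s=0}^{t-1}\beta_2^{-s}.$$
If $\beta_2\ge1-1/T$, then $\beta_2^{1-t}$ and $\sigma_t$ are increasing and lie in $[1,e]$ for $t\le T$.

Both of our bounds compare (1) with the non-adaptive system
$$p_n=b_np_{n-1}+u_n,\qquad y_{n+1}=y_n-w_np_n.\tag{2}$$

## 4 THEORETICAL ANALYSIS

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 4.1 CONVERGENCE ANALYSIS

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$. The conditional mean of $g_n$ given the past lies in $\partial f(x_n)$. Almost surely, $\|g_n\|_\infty\le G$ and $\|x_n-x^*\|_\infty\le D$ throughout the run.*

Our bound depends on the gradients through
$$\mathcal G_T=\mathbb E\sum_{i=1}^d\max_{1\le j\le K}\Big(\sum_{t=1}^Tg_{t,j,i}^2\Big)^{1/2}\le dG\sqrt T .$$

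**Theorem 1.** *Let $K\ge1$, $T\ge2$, $\beta_1\in[0,1)$, $\beta_2\in[1-1/T,1)$ and $\gamma_t=\gamma/\sqrt{t+t_0}$, with $\gamma>0$ and $t_0\ge0$. Under Assumption 1,*
$$\mathbb E R_K(T)\le C\left(\frac{D^2}{\gamma\sqrt K}+\frac{\gamma(1+K\beta_1^7)}{\sqrt K}\right)\mathcal G_T+\mathcal R,$$
*where $\mathcal R=CdG(\gamma+D^2/\gamma)\big(K(1+t_0)/(1-\beta_1)\big)^C$ does not depend on $T$.*

Appendix A contains the proof. The next theorem, proved in Appendix B, shows that the leading term cannot be improved.

**Theorem 2.** *Fix $K\ge1$, $\beta_1\in[0,1)$, $G>0$, $0<\gamma\le D$ and $t_0\ge CK/(1-\beta_1)^2$. For all sufficiently large $T$, all $\beta_2\in[1-1/T,1)$ and all $d\ge32KT$, there is a piecewise-linear instance with exact subgradients that satisfies Assumption 1 and has*
$$R_K(T)\ge c\left(\frac{D^2}{\gamma\sqrt K}+\frac{\gamma(1+K\beta_1^7)}{\sqrt K}\right)dG\sqrt T .$$

The condition on $t_0$ serves only to keep the iterates of the hard instances within distance $D$ of a minimizer. The expression in parentheses is smallest at $\gamma=D/\sqrt{1+K\beta_1^7}$, which gives the following.

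**Corollary 1.** *In the setting of Theorem 2, the worst-case regret under Assumption 1 at this learning rate is*
$$\Theta\Big(dGD\sqrt T\,\big(K^{-1/2}+\beta_1^{7/2}\big)\Big),$$
*with absolute implied constants. No other fixed $\gamma\le D$ gives a smaller order as $T\to\infty$.*

### 4.2 COMPARISON WITH GRADIENT ACCUMULATION

We use a version of the classical lower bound of Nemirovski and Yudin [1983]. Appendix C recalls the argument.

**Proposition 1.** *Suppose a deterministic method receives function values and exact subgradients at no more than $n$ distinct points. For $d=2^n$ there is a convex function, with subgradients bounded by $G$ in $\ell_\infty$ and a minimizer in $[-D,D]^d$, on which every queried point has error at least $dGD/(2\sqrt n)$.*

If the method keeps its iterates in the box, this instance satisfies Assumption 1 with $2D$ in place of $D$. Taking $n=KT$ shows that the rate $\sqrt{T/K}$ is optimal. AdamW-PMA attains it if and only if $\beta_1=O(K^{-1/7})$.

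GA visits only $T$ points, so its worst-case regret is at least $dGD\sqrt T/2$, whichever deterministic optimizer it feeds. To guarantee average error $\varepsilon$, it needs order $(dGD/\varepsilon)^2$ periods. For small $\varepsilon$, AdamW-PMA needs order $(dGD/\varepsilon)^2(K^{-1}+\beta_1^7)$ periods. The speedup thus grows linearly in $K$ and saturates at $K\asymp\beta_1^{-7}$.

## 5 RELATED WORK

**Regret of Adam-Type Methods.** Reddi et al. [2018] identified a gap in the proof of Kingma and Ba [2015] and gave counterexamples; see also Heilman and Mohanty [2026]. Alacaoglu et al. [2020] proved $O(\sqrt T)$ regret for AMSGrad and AdamNC with constant momentum, and Lemma 2 adapts their summation by parts. Their bounds cover adversarial losses but grow with the momentum memory. AdamA [Zhang et al., 2023] accumulates moments over micro-batches but updates once per period, so the GA lower bound applies to it.

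**Momentum on a Fixed Objective.** Telescoping function values along a momentum trajectory is a standard device [Ghadimi et al., 2015]. Convex guarantees are known for adaptive heavy-ball methods [Tao et al., 2021] and for clipped AdamW [Kovalev, 2026], neither of which has periodic resets. Within one period, a change of time turns the continuous analogue of (2) into Nesterov's flow with subcritical damping. The Lyapunov function in Lemma 4 is a discrete version of those used for this flow by Attouch et al. [2019] and Apidopoulos et al. [2018].

**Cycles and Resonance.** Lessard et al. [2016] and Goujaud et al. [2023] constructed convex functions on which the heavy-ball method cycles. We follow the latter in designing a trajectory first and then fitting a function to it. Banman et al. [2022] showed that periodic covariate shift can cause parametric resonance in momentum SGD. Here the periodicity comes from the optimizer.

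## 6 CONCLUSION

We determined the worst-case convex regret of AdamW-PMA as a function of its period, momentum and learning rate. The intermediate steps deliver the full benefit of $K$ gradient evaluations when $\beta_1^7K$ is bounded. Beyond that point, a longer period no longer improves the order of the regret.

## LIMITATIONS

Like the original theorem, our result assumes bounded iterates and omits the stabilizer and weight decay. It also requires $\beta_2\ge1-1/T$, which we do not claim is the weakest possible condition. The remainder $\mathcal R$ is not optimized, and tightness is proved for large horizon and dimension. The comparison with GA concerns worst-case nonsmooth problems and does not predict a numerical speedup for language models.

## A PROOF OF THEOREM 1

We first fix notation. Let $\delta_n=f(x_n)-f(x^*)$ and $u_n=\sqrt{\eta_n}\,g_n$, with $u_{n,i}=0$ when $U_{n,i}=0$. Define $p_n$ and $y_n$ by (2), starting from zero. Norms without a subscript are Euclidean.

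We write $O_*$ for a quantity bounded in absolute value by an expression of the form $\mathcal R$. The sequence $\alpha_t$ is a product of three monotone sequences, and its maximum and total variation are at most $C\gamma$. Hence $u_{n,i}^2\le C\gamma G$. Also $\delta_n\le dGD$. Each single term $\delta_n$, $\|u_n\|^2$ or $\|p_n\|^2$ is therefore $O_*$.

A *local* index $j\in\{1-K,\dots,K+1\}$ refers to step $(t-1)K+j$. For an expression $X$ in local indices, put
$$[X]=\mathbb E\sum_{t=2}^{T-1}X,\qquad X\preceq Y\iff[X]\le[Y]+O_* .$$
Shifting an index by $K$ changes $[\delta_j]$, $[\|u_j\|^2]$ and $[\|p_j\|^2]$ by $O_*$. Polynomially many inequalities may be added with polynomial weights, since $O_*$ absorbs such factors. Finally, set
$$W=\sum_{j=1}^Kw_j\in[\sqrt K,2\sqrt K],\qquad\Gamma=\sum_{j=1}^K\|u_j\|^2,\qquad\kappa=\frac1K\sum_{j=1}^Kw_j\|p_j\|^2 .$$

The first lemma removes the adaptivity at a cost independent of $T$.

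**Lemma 1.**

1. *If $0\le j-k\le K$, then $\delta_j-\delta_k\preceq\langle u_j,y_j-y_k\rangle$.*
2. *$\sum_n\big|\langle M_n,\eta_nM_n\rangle-\|p_n\|^2\big|=O_*$.*
3. *If $1\le k\le K$, then $\big[\sum_{j=1}^k\|u_j\|^2\big]\le C\alpha\sqrt k\,\mathcal G_T+O_*$.*

*Proof.* Fix a coordinate. Let $V_n$ be the variation of $\alpha_t$ up to step $n$, and put
$$\Psi_n=GV_n-\frac{4G^2\max_t\alpha_t}{G+\sqrt{U_n}} .$$
This sequence is nondecreasing, with total increase at most $C\gamma G$. We claim that for $s',l\in[s,n]$ and $g_s\ne0$,
$$|g_sg_{s'}|\,\big|\eta_l-\sqrt{\eta_s\eta_{s'}}\big|\le\Psi_n-\Psi_s.\tag{3}$$
Indeed,
$$\big|\eta_l-\sqrt{\eta_s\eta_{s'}}\big|\le (V_n-V_s)U_s^{-1/2}+\max_t\alpha_t\,\big(U_s^{-1/2}-U_n^{-1/2}\big).$$
For the first term use $|g_sg_{s'}|\le G\sqrt{U_s}$. For the second use $|g_s|\le2G\sqrt{U_s}/(G+\sqrt{U_s})$ and $|g_{s'}|\le2G\sqrt{U_n}/(G+\sqrt{U_n})$.

Now expand the two differences
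$$\langle g_n,x_n-x_{n-h}\rangle-\langle u_n,y_n-y_{n-h}\rangle\quad(0\le h\le K),\qquad\langle M_n,\eta_nM_n\rangle-\|p_n\|^2$$
in the gradients. Every term has the form in (3). The terms whose oldest gradient has lag $r=n-s$ have total weight at most $2(K+r)\beta^{\max(0,\lfloor r/K\rfloor-1)}$. Moreover, $\sum_n(\Psi_n-\Psi_{n-r})\le Cr\gamma G$. Summing over $r$ and the coordinates shows that, along every sample path, the absolute differences sum over $n$ to $O_*$.

This proves part 2. It also proves part 1, because convexity and unbiasedness give $\mathbb E(\delta_n-\delta_{n-h})\le\mathbb E\langle g_n,x_n-x_{n-h}\rangle$.

For part 3, the periods $t\le1/(1-\beta)$ contribute $O_*$, and afterwards $\alpha_t\le3\alpha$. In each coordinate, $\sum_{n\in S}g_n^2/\sqrt{U_n}\le2(\sum_{n\in S}g_n^2)^{1/2}$ for every set $S$ of steps. Take $S$ to be the first $k$ steps of every period. □

Next we record an energy inequality. For $2\le j\le K+1$, Lemma 1 gives
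$$\delta_j-\delta_{j-1}\preceq\tfrac12w_{j-1}\big(\|p_{j-1}\|^2-\|p_{j-1}+u_j\|^2+\|u_j\|^2\big).$$
Sum over $k<j\le K+1$ and shift the index $K+1$ to $1$. For $1\le k\le K$ we obtain
$$\delta_1-\delta_k\preceq\tfrac12w_k\|p_k\|^2-\tfrac12\sum_{j=k+1}^K(w_{j-1}-w_j)\|p_j\|^2+\tfrac12w_k\Gamma.\tag{4}$$

With it, we reduce the regret to the mean kinetic energy $\kappa$.

**Lemma 2.** $\displaystyle\mathbb ER_K(T)\le C\Big(\frac{D^2}{\gamma\sqrt K}+\alpha\Big)\mathcal G_T+C[\kappa]+O_*$.

*Proof.* Let $A_j=\sum_{l=j}^Kw_l+\beta W/(1-\beta)$, extended periodically. Then $b_{n+1}A_{n+1}=A_n-w_n$, $A_n\le A_1$ and $\alpha A_1\ge\gamma$. Put $z_n=x_n-x^*$. Substituting $g_n=M_n-b_nM_{n-1}$ and summing by parts gives
$$\begin{aligned}\sum_nA_n\langle g_n,z_n\rangle&=\sum_n\Big(w_n\langle M_n,z_n\rangle+(A_n-w_n)w_n\langle M_n,\eta_nM_n\rangle\Big)+O_*\\&\le\sum_{n,i}\frac{z_{n,i}^2-z_{n+1,i}^2}{2\eta_{n,i}}+A_1\sum_nw_n\|p_n\|^2+O_* .\end{aligned}$$
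The first sum is at most $D^2/2$ times the sum of the positive increments of the sequences $1/\eta_{n,i}$, started from zero.

In one coordinate, $\alpha/\eta_n=\chi_tH_n$. Here $H_n=(1-\beta^t)\sqrt{U_n}\le G\sqrt{eKt}$ is nondecreasing, and $\chi_t=\sqrt{(1+t_0/t)/\sigma_t}\le1+t_0/t$ is nonincreasing. By Abel summation, the positive increments of $\alpha/\eta_n$ sum to at most
$$\sum_n(1+t_0/t)(H_n-H_{n-1})\le\sqrt{U_{KT}}+Ct_0G\sqrt K .$$
Also $\mathbb E\sum_i\sqrt{U_{KT,i}}\le\sqrt{eK}\,\mathcal G_T$. Taking expectations and dividing by $KA_1$ gives
$$\frac1K\sum_{j=1}^K\frac{A_j}{A_1}[\delta_j]\le\frac{CD^2\mathcal G_T}{\gamma\sqrt K}+[\kappa]+O_* .$$
For $j\le\lceil K/2\rceil$ we have $A_j/A_1\ge(K-j+1)/(2K)\ge1/4$. Average (4) over $k\le\lceil K/2\rceil$, and use $[\Gamma]\le C\alpha\sqrt K\mathcal G_T+O_*$. □

We bound $\kappa$ in two ways. The first is suited to large $\beta$.

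**Lemma 3.** $[\kappa]\le C\gamma\sqrt K\,\mathcal G_T+O_*$.

*Proof.* Let $S=\sum_{j=1}^Ku_j=p_K-\beta p_0$, and let $\Gamma^-$ be the value of $\Gamma$ in the previous period. For $1-K\le l\le K$,
$$\|p_l-\beta p_0\|\le\Delta:=(1-\beta)\|p_0\|+\sqrt{K\Gamma}+\sqrt{K\Gamma^-}.$$
Comparing each iterate with the one a full period earlier gives
$$0\preceq\delta_j-\delta_{j-K}\preceq-\sum_{l=j-K}^{j-1}w_l\langle u_j,p_l\rangle\le W\big(-\langle u_j,\beta p_0\rangle+\|u_j\|\Delta\big).$$
Summing over $j$ yields $\langle S,\beta p_0\rangle\preceq\sqrt{K\Gamma}\,\Delta$. By Young's inequality,
$$(1-\beta^2)\|p_0\|^2\preceq\|p_K\|^2-\beta^2\|p_0\|^2=2\langle S,\beta p_0\rangle+\|S\|^2\preceq\tfrac{1-\beta}2\|p_0\|^2+CK\Gamma .$$
Hence $\kappa\le4K^{-1/2}(\|p_0\|^2+K\Gamma)\preceq C\sqrt K\,\Gamma/(1-\beta)$. Apply part 3 of Lemma 1. □

For small $\beta$ we follow the energy inside a period. Given an integer $2\le J\le K$, define
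$$B=\beta\|p_0\|+\Big(J\sum_{j=1}^J\|u_j\|^2\Big)^{1/2},\qquad Z=(K/J)^{1/3}B^2+\sum_{j=1}^K(K/j)^{1/3}\|u_j\|^2 .$$

**Lemma 4.** *For $1\le k\le K$, we have $\delta_k-\delta_1+\frac25w_k\|p_k\|^2\preceq Cw_kZ$.*

*Proof.* In each period, translate $y$ so that $y_1=0$. Put $a_j=j^{1/6}$, $\lambda_j=a_j-a_{j-1}$ and $\pi_j=a_{j-1}w_{j-1}=(j-1)^{-1/3}$. Apply Lemma 1 to the pairs $(j,j-1)$ and $(j,1)$, with weights $a_{j-1}$ and $\lambda_j$. Summing gives
$$a_k(\delta_k-\delta_1)\preceq\sum_{j=2}^kQ_j,\qquad Q_j=\langle u_j,\lambda_jy_j-\pi_jp_{j-1}\rangle.\tag{5}$$

For $j\le J$ we have $\|p_j\|\le B$ and $\|y_j\|\le2\sqrt jB$. Thus $|Q_j|\le Cj^{-1/3}B\|u_j\|$, and Cauchy–Schwarz gives
$$\sum_{j=2}^J|Q_j|\le CJ^{-1/3}B^2.\tag{6}$$
Since $B^2\le Z$, this proves the lemma for $k\le J$.

For later steps, let $\xi_{j+1}=(\lambda_j-\lambda_{j+1})/w_j$ and
$$\mathcal E_j=\tfrac12\pi_j\|p_j\|^2-\lambda_j\langle p_j,y_j\rangle+\tfrac12\xi_j\|y_j\|^2 .$$
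Substituting (2) gives, for $2\le j<K$,
$$\begin{aligned}Q_{j+1}+\mathcal E_{j+1}-\mathcal E_j={}&\tfrac12\pi_{j+1}\|u_{j+1}\|^2+\tfrac12(\xi_{j+1}-\xi_j)\|y_j\|^2\\&+\tfrac12\big(\pi_{j+1}+(\lambda_j+\lambda_{j+1})w_j-\pi_j\big)\|p_j\|^2 .\end{aligned}\tag{7}$$
The last two coefficients are nonpositive. First, the binomial series shows that
$$\xi_{j+1}=2\sum_{r=2,4,\dots}\Big|\tbinom{1/6}{r}\Big|\,j^{2/3-r}$$
decreases in $j$. Second, with $z=1/j$, the required inequality is
$$1+(1+z)^{1/6}-(1-z)^{1/6}\le(1-z)^{-1/3}.$$
It holds coefficient by coefficient, since $\frac13\prod_{s=1}^{r-1}(s-\frac16)\le\frac13\prod_{s=1}^{r-1}(s+\frac13)$.

We also have $\xi_j\ge\frac5{36}(j-1)^{-4/3}$ and $\lambda_j\le\frac16(j-1)^{-5/6}$. Hence $\lambda_j^2/\xi_j\le\pi_j/5$, and so $\mathcal E_j\ge\frac25\pi_j\|p_j\|^2$. Moreover $\xi_J\le CJ^{-4/3}$, which gives $\mathcal E_J\le CJ^{-1/3}B^2$.

Sum (7) over $J\le j<k$, and use (5) and (6):
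$$a_k(\delta_k-\delta_1)+\tfrac25\pi_k\|p_k\|^2\preceq CK^{-1/3}Z .$$
Divide by $a_k$, noting that $K^{-1/3}/a_k\le w_k\le\pi_k/a_k$. □

**Lemma 5.** *There is an absolute constant $C_*$ such that, if $\max\{2,C_*\beta^6K\}\le J\le K$, then*
$$[\kappa]\le C\alpha\big(1+K^{-1/6}J^{7/6}\big)\mathcal G_T+O_* .$$

*Proof.* Lemma 1 and Young's inequality give $\delta_1-\delta_K\preceq w_K(\frac15\|p_K\|^2+\frac54\|u_1\|^2)$. Adding Lemma 4 with $k=K$ yields $\|p_0\|^2\preceq\|p_K\|^2\preceq CZ$.

The contribution of $p_0$ to $Z$ is at most $2(K/J)^{1/3}\beta^2\|p_0\|^2\le2C_*^{-1/3}\|p_0\|^2$. For large $C_*$ it can be absorbed, leaving
$$Z\preceq CK^{1/3}J^{2/3}\sum_{j=1}^J\|u_j\|^2+C\sum_{j=1}^K(K/j)^{1/3}\|u_j\|^2 .$$
Apply part 3 of Lemma 1, splitting the second sum into dyadic ranges:
$$[Z]\le C\alpha\big(K^{1/3}J^{7/6}+\sqrt K\big)\mathcal G_T+O_* .$$

Now add (4) to Lemma 4 and sum over $k$. Since $\Gamma\le Z$ and $(j-1)(w_{j-1}-w_j)\ge\frac25w_j$ for $j\ge2$,
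$$\tfrac15\sum_{j=2}^Kw_j\|p_j\|^2\preceq\tfrac1{10}\sum_{j=1}^Kw_j\|p_j\|^2+C\sqrt KZ .$$
As $\|p_1\|^2\le Z$, we conclude that $\kappa\preceq CZ/\sqrt K$. □

*Proof of Theorem 1.* Let $J=\max\{2,\lceil C_*\beta^6K\rceil\}$. If $J\le K$, then Lemma 5 and $\alpha\le\gamma/\sqrt K$ give
$$[\kappa]\le C\gamma K^{-1/2}(1+K\beta^7)\mathcal G_T+O_* .$$
If $J>K$, then $K=1$ or $\beta^6>1/C_*$, and Lemma 3 gives the same bound. Insert it into Lemma 2. □

## B PROOF OF THEOREM 2

We work under the hypotheses of Theorem 2. The condition on $t_0$ makes $\gamma_1\sqrt K/(1-\beta)$ a sufficiently small absolute multiple of $D$.

### B.1 SMALL LEARNING RATES

The first instance is a variant of the sign-descent example of Karimireddy et al. [2019].

**Lemma 6.** *Some admissible instance has $R_K(T)\ge c\,dGD^2\sqrt T/(\gamma\sqrt K)$.*

*Proof.* By taking $\lfloor d/2\rfloor$ separate copies, it suffices to work in two dimensions. Let
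$$f(x)=\tfrac G2\big(|x^{(1)}-x^{(2)}|+\varepsilon|x^{(1)}+x^{(2)}|\big),\qquad\varepsilon=\frac{cD}{\gamma\sqrt{KT}},$$
and start at $(D/2,D/2)$. Let $s_n\in\{\pm1\}$ be the sign of the difference of the coordinates, with $s_n=1$ at ties.

While the sum of the coordinates is positive, the gradient is $\frac G2(s_n+\varepsilon,-s_n+\varepsilon)$. Let $\bar s_n\in[-1,1]$ be the average of the signs so far, weighted as in $M_n$. By (1), the two coordinates move by
$$-\gamma_tw_j\omega_n\big(\pm\bar s_n+O(\varepsilon)\big),\qquad0<\omega_n\le3,$$
with an absolute implied constant. Here $\omega_n=\sqrt{j/K}$ for $t=1$. For $t\ge2$, the bound on $\omega_n$ holds because $n\ge Kt/2$ and the weights in $M_n$ sum to at most $K(1-\beta^t)/(1-\beta)$.

The sum of the coordinates therefore moves by at most $C\varepsilon\gamma\sqrt{KT}\le D/2$ in total. Every iterate has error at least $G\varepsilon D/4$, which gives the regret bound.

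To check boundedness, suppose the sign has been constant in the current period and the preceding $\lceil1/(1-\beta)\rceil$ periods. Then $s_n\bar s_n\ge(1-\beta)/K$. For large $T$ this dominates the $O(\varepsilon)$ term, so the difference moves toward zero. Hence its absolute value never exceeds $C\gamma_1\sqrt K/(1-\beta)\le D/2$, and $\|x_n\|_\infty\le D$. □

### B.2 A RESONANT TRAJECTORY

Let $\beta>0$, and index steps and periods by all integers. We construct solutions of (2) that are compatible with convexity.

Give step $n$ the mass $\mu_n=\beta^{-t}$ and a position $s_n\in\mathbb R$, with $s_{n+1}-s_n=\beta^tw_n$. Interpolate linearly between the values $y(s_n)=y_n$. Then (2) says that $y$ has slope $-\mu_np_n$ on $[s_n,s_{n+1}]$ and that the slope jumps by $-\mu_nu_n$ at $s_n$.

Cut the steps into consecutive finite blocks $I_k$. Let $L_k$ be the mass of $I_k$ and $\tau_k$ its center of mass. Let $z_k$ be the midpoint between the last position in $I_k$ and the first position in $I_{k+1}$. Put
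$$q_k=z_k-\tau_k,\quad q_k'=\tau_{k+1}-z_k,\quad h_k=q_k+q_k',\quad a_k=\frac{h_k}{h_{k-1}},\quad a_k'=\frac{h_k}{h_{k+1}} .$$
Take orthonormal vectors $e_k$ and amplitudes $r_k>0$ satisfying
$$\frac{r_{k+1}^2}{r_k^2}=\rho_k:=\frac{q_k'}{q_k}\cdot\frac{L_k+(1+a_k)L_{k+1}}{(1+a_k')L_k+L_{k+1}}.\tag{8}$$
Finally, define
$$P_k=\frac{r_ke_k-r_{k+1}e_{k+1}}{h_k},\qquad u^{(k)}=\frac{P_k-P_{k-1}}{L_k},\qquad F_k=\frac{r_k^2q_k'}{h_k^2}\cdot\frac{a_k+a_k'+a_ka_k'}{(1+a_k')L_k+L_{k+1}}.\tag{9}$$

**Lemma 7.** *System (2) has a solution with $u_n=u^{(k)}$ on $I_k$ such that, for $n\in I_k$, the vectors $p_n$ and $y_n$ lie in the span of $e_{k-1},e_k,e_{k+1}$, and*
$$\langle u_n,y_n\rangle\ge\min(F_{k-1},F_k),\qquad\langle u_n-u^{(k\pm1)},y_n\rangle>0,\qquad\langle u^{(l)},y_n\rangle\le0\quad(|l-k|\ge2).$$

*Proof.* After a block ends, its slope jumps have the same effect as one jump $-L_ku^{(k)}$ at $\tau_k$. So there is a solution whose segment across $z_k$ lies on the line through $(\tau_k,r_ke_k)$ and $(\tau_{k+1},r_{k+1}e_{k+1})$, for every $k$. In particular,
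$$y(z_k)=(q_k'r_ke_k+q_kr_{k+1}e_{k+1})/h_k .$$
The $e_k$-component of $y$ vanishes outside $[z_{k-2},z_{k+1}]$. It is convex on the two outer blocks, with zero value and slope at their outer ends, and concave on the middle block. Hence it is nonnegative. The only positive component of $u^{(l)}$ is along $e_l$, which proves the third inequality.

With $X=r_k^2q_k'/h_k$ and $Y=r_{k+1}^2q_k/h_k$, we have
$$\langle u^{(k)},y(z_k)\rangle=\frac{(1+a_k)X-Y}{L_kh_k},\qquad\langle u^{(k+1)},y(z_k)\rangle=\frac{(1+a_k')Y-X}{L_{k+1}h_k}.$$
By (8), both equal $F_k>0$. The function $\langle u^{(k)},y(\cdot)\rangle$ is concave on $[z_{k-1},z_k]$, which proves the first inequality.

Since $\langle u^{(k)},u^{(k+1)}\rangle<0$, the function $\langle u^{(k)}-u^{(k+1)},y(\cdot)\rangle$ is also concave there. It is zero at $z_k$ and at least $F_{k-1}$ at $z_{k-1}$, so it is positive in between. The argument for $u^{(k-1)}$ is symmetric. □

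We now choose blocks that make the amplitudes neither grow nor decay in the long run.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. If $\beta^6K\ge C_0$, the blocks and amplitudes can be chosen so that, for $n,t\ge1$,*
$$\|u_n\|\le C,\qquad\sum_{j=1}^K\|u_{t,j}\|^2\le C\beta^6K,\qquad\langle u_{t,1},y_{t,1}\rangle\ge\frac{c\beta^{10}K^{3/2}}{1-\beta}.\tag{10}$$
*On these steps, the block lengths, $r_k$ and $1/r_k$ are bounded in terms of $K$ and $\beta$.*

*Proof.* Rescaling masses and positions by reciprocal factors leaves $\rho_k$, $u^{(k)}$ and $F_k$ unchanged. We therefore compute as if the current period were $t=0$.

**A pattern with many blocks.** Let $N\ge2$ be an integer such that $J=K/N^6$ is large and $\beta K/N^3\ge1$. Cut each period after the steps
$$j_k=\lfloor Jk^6\rfloor\quad(1\le k<N),\qquad j_N=K-\lceil\beta K/N^3\rceil,\qquad j_{N+1}=K .$$
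With $j_0=0$, blocks in the current period satisfy
$$q_k=\frac{w_{j_k}}2+\sum_{j_{k-1}<j<j_k}\frac{j-j_{k-1}}{L_k}w_j,\qquad q_k'=\frac{w_{j_k}}2+\sum_{j_k<j<j_{k+1}}\frac{j_{k+1}-j}{L_{k+1}}w_j .$$
For $2\le k\le N-3$, expand $w_j$ about $Jk^6$. Up to relative errors $O(k^{-2})$, which include rounding,
$$L_k=6Jk^5\big(1-\tfrac5{2k}\big),\qquad L_{k+1}=6Jk^5\big(1+\tfrac5{2k}\big),$$
$$q_k=3\sqrt Jk^2\big(1-\tfrac3{2k}\big),\qquad q_k'=3\sqrt Jk^2\big(1+\tfrac3{2k}\big),\qquad a_k=1+\tfrac2k,\qquad \frac1{a_k'}=1+\tfrac2k .$$
Thus $\rho_k=1+6/k+O(k^{-2})$ in this range. For every $k<N$, the neighboring masses and distances are comparable, so $\rho_k\asymp1$. Consequently,
$$L_k\asymp Jk^5,\qquad h_k\asymp\sqrt Jk^2,\qquad r_k\asymp k^3r_1\qquad(1\le k\le N).\tag{11}$$

Block $N+2$ is the first block of the next period. Near the boundary,
$$L_{N+1}\asymp\beta JN^3,\qquad L_{N+2}\asymp J/\beta,\qquad q_N'\asymp q_{N+1}\asymp q_{N+1}'\asymp h_{N+2}\asymp\beta\sqrt J.\tag{12}$$
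The same estimate one period earlier gives $h_0\asymp\sqrt J$. By (8), $\rho_N\asymp\beta^2/N^4$ and $\rho_{N+1}\asymp1$. Hence one period multiplies the amplitude by a factor in $[\beta N/C_1,\,C_1\beta N]$, for an absolute $C_1\ge1$.

**Growing and shrinking patterns.** We group time into *stages* of $\ell$ periods. A pattern of cuts in a stage is *growing* if, when repeated, it multiplies the amplitude by at least $1$ per stage. It is *shrinking* if the factor is at most $1$. Fix a small absolute $c_1>0$, and take $C_0$ large.

*Case 1: $\beta\le1/(2C_1)$.* Take $\ell=1$. The pattern above is growing for $N=\lceil2C_1/\beta\rceil$ and shrinking for $N=\lfloor1/(C_1\beta)\rfloor$. In both cases $N\asymp1/\beta$ and $J\asymp\beta^6K$.

*Case 2: $1/(2C_1)<\beta<1-c_1^2$.* Take $\ell=1$ and the same growing pattern. For the shrinking pattern, cut only after step $\lfloor K/4\rfloor$. The second factor in (8) is then $(1+2\beta)/(2+\beta)\le1$. Replacing sums by integrals gives
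$$\frac{L_kq_k'}{K^{3/2}}=\frac{7\beta+3}{12}+O(K^{-1/2}),\qquad\frac{L_kq_k}{K^{3/2}}=\frac{9\beta+5}{12}+O(K^{-1/2}).$$
Therefore $\rho_k\le5/7+O(K^{-1/2})<1$.

*Case 3: $\beta\ge1-c_1^2$.* Take $\ell=\lfloor c_1/\sqrt{1-\beta}\rfloor$. Cut once per stage, after step $\lfloor\theta K\rfloor$ of its last period, where $\theta\in\{1,1/4\}$.

If $\beta$ were $1$, then up to a translation $s_n/W-n/K=\sqrt{j/K}-j/K+O(K^{-1/2})$. Averaging over a block would give
$$h_k=\ell W,\qquad q_k'/W=\ell/2+1/6+\theta-\sqrt\theta+O(K^{-1/2}).$$
The actual $\beta$ changes each nearby mass and spacing, and hence $\rho_k$, by a factor $1+O(\ell(1-\beta))=1+O(c_1^2/\ell)$. Up to an error $O((c_1^2+K^{-1/2})/\ell)$, we get
$$\rho_k=\frac{3\ell+1}{3\ell-1}\quad(\theta=1),\qquad\rho_k=\frac{6\ell-1}{6\ell+1}\quad(\theta=1/4).$$
So the first pattern is growing and the second is shrinking.

The order estimates persist when the two patterns are mixed. In Case 1, (11) and (12) still hold. In Cases 2 and 3, each stage has between $1$ and $C$ cuts, with $L_k\asymp\ell K$ and $q_k\asymp q_k'\asymp\ell\sqrt K$.

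**Holding the amplitude.** Let $\hat r_s$ be the amplitude of the block containing the first step of stage $s$. The ratio $\hat r_{s+1}/\hat r_s$ lies in $[1/C,C]$ and depends only on the patterns of stages $s-2,\dots,s+2$.

Set $\hat r_1=r^*:=(\beta^6K)^{3/2}/(1-\beta)$, and use the growing pattern up to stage $2$. For $s\ge1$, use the growing pattern in stage $s+2$ if $\hat r_s\le r^*$, and the shrinking pattern otherwise. This is well defined, because $\hat r_s$ is determined by the stages up to $s+1$. After five consecutive values on one side of $r^*$, the next value cannot be farther out on that side. Hence $\hat r_s\asymp r^*$ for all $s\ge1$.

**Verifying (10).** In Case 1, $r_1\asymp r_{N+1}\asymp J^{3/2}$. By (9), (11) and (12),
$$\|u^{(k)}\|\le Ck^{-4}\quad(k\le N),\qquad\|u^{(N+1)}\|\le C/N .$$
The squared norms in a period therefore sum to at most $CJ\sum_kk^{-3}+CJ\le C\beta^6K$. Also $F_{N+1}\asymp\beta J^{3/2}$ and $F_{N+2}\asymp J^{3/2}$, so Lemma 7 gives the last bound.

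In Cases 2 and 3, $\beta\asymp1$, $\ell^2\asymp1/(1-\beta)$ and $r_k\asymp\ell^2K^{3/2}$. Then (9) gives $\|u^{(k)}\|\le C$ and $F_k\asymp\ell^2K^{3/2}$. □

### B.3 REALIZATION BY ADAMW-PMA

It remains to reproduce this trajectory with the adaptive algorithm, started from zero moments.

**Lemma 9.** *If $\beta^6K\ge C_0$, some admissible instance has $R_K(T)\ge c\,dG\gamma\beta^7\sqrt{KT}$.*

*Proof.* Here $O(\cdot)$ may depend on $K,\beta,\gamma,t_0,G$, but not on $T,d,\beta_2$ or the index $n_0$ below.

Take the trajectory of Lemma 8. Up to shifts by whole periods, it has finitely many local configurations of blocks, and its amplitudes are bounded above and below. By Lemma 7, there is $\nu>0$, depending only on $K$ and $\beta$, such that for $n\ge1$,
$$\langle u_n,y_n\rangle\ge\nu+\max\{0,\langle u_l,y_n\rangle\}\quad\text{whenever $l$ is outside the block of $n$.}\tag{13}$$

**The gradients.** Let $d_0\ge d/8$ be the largest power of two with $4d_0\le d$. Use four groups of $d_0$ coordinates, numbered $0$ to $3$, and ignore the rest. Assign to each $e_k$ that occurs in the run a distinct nonconstant row $E_k$ of the Sylvester–Hadamard matrix, placed in group $k\bmod3$. There are enough rows because $d_0\ge4KT$. The $E_k$ are orthogonal to each other and to the constant vector of every group, and $\|E_k\|^2=d_0$.

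Fix a large $n_0>K(t_0+2)$, independent of $T$. With $c_2$ a small absolute constant, put
$$\phi=\frac{c_2\alpha G}{\beta^3\sqrt{KT}} .$$
On group 3, let every entry of $g_n$ be $G(\beta/2)^{n-1}$ for $n\le n_0$, and zero afterwards. Denote the part of $g_n$ on the other three groups by $g_n'$. Let $g_1'=G\mathbf 1$, let $g_n'=0$ for $1<n<n_0$, and set
$$g_{n_0}'=\sum_k\sqrt{\phi/\bar\eta_k}\,\langle p_{n_0},e_k\rangle E_k,\qquad g_n'=\sum_k\sqrt{\phi/\bar\eta_k}\,\langle u_n,e_k\rangle E_k\quad(n>n_0).$$
Each sum runs over the three indices in Lemma 7. The number $\bar\eta_k$ is the value of $\eta$ on the group of $E_k$ at the step before $k$ first appears.

Each gradient involves one vector per group. Thus $U_n$ and $\eta_n$ are constant on each group, and the recursive definition makes sense. Run (1) with these gradients from
$$x_1=\sum_k\sqrt{\phi\bar\eta_k}\,\langle y_{n_0},e_k\rangle E_k .$$

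**Bounded gradients.** From step $n_0-1$ onward, $\alpha_t\ge\alpha/2$. On groups 0 to 2 and for $n>n_0$, it follows that
$$g_n^2\le2\phi\|u_n\|^2\sqrt{U_{n-1}}/\alpha,\qquad\sqrt{U_n}-\sqrt{U_{n-1}}\le e\phi\|u_n\|^2/\alpha.\tag{14}$$
The same holds at $n_0$ with $p_{n_0}$ in place of $u_n$. By (10),
$$G\le\sqrt{U_n}\le G+O(\phi)+C\phi\beta^6KT/\alpha .$$
Therefore $g_n^2\le Cc_2^2G^2+o(1)\le G^2$ for large $T$.

**Tracking.** By induction, for $n\ge n_0$ the coefficient of $E_k$ in $M_n$ is exactly $\sqrt{\phi/\bar\eta_k}\langle p_n,e_k\rangle$. Its coefficient in $x_n$ is therefore
$$\sqrt{\phi\bar\eta_k}\,\big(\langle y_n,e_k\rangle+O(\varepsilon_k)\big),\tag{15}$$
where $\varepsilon_k$ is the variation of $\log\eta$ on its group, from the step defining $\bar\eta_k$ to the end of $I_{k+1}$ or of the run.

These intervals have bounded length, and $|\log(\alpha_{t+1}/\alpha_t)|=O(1/t)$. Together with (14), this gives
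$$\max_k\varepsilon_k=O(1/n_0+\phi),\qquad\sum_k\varepsilon_k=O(\log T).$$
Each $u_l$ has three components. Hence, for $l,n>n_0$,
$$\langle g_l,x_n\rangle=d_0\phi\big(\langle u_l,y_n\rangle+O(1/n_0+\phi)\big).\tag{16}$$
Choose $n_0$, and then $T$, so large that the error term is below $\nu/3$.

**The function.** Let $\zeta(x)$ be the mean of the coordinates in group 3. The numbers $\zeta_n=\zeta(x_n)$ decrease strictly. Define a convex piecewise-linear $\chi\ge0$ with kinks at $(\zeta_n+\zeta_{n+1})/2$ for $n\le n_0$. It has slope $G(\beta/2)^{n-1}$ at $\zeta_n$ and vanishes to the left of the last kink. Let $\chi_n$ be its affine piece at $\zeta_n$, and set
$$f(x)=\max\Big\{0,\ \max_{l\le n_0}\big(d_0\chi_l(\zeta(x))+\langle g_l',x-x_l\rangle\big),\ \max_{n_0<l\le KT}\langle g_l,x\rangle\Big\}.$$

For $n\le n_0$, the gaps $\zeta_n-\zeta_{n+1}$ are bounded below independently of $T,d,\beta_2$. So there is $\nu'>0$, also independent of these, with two properties:

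- At $\zeta_n$ with $n\le n_0$, the piece $\chi_n$ exceeds zero and every other $\chi_l$ by at least $\nu'$.
- At $\zeta_n$ with $n>n_0$, every $\chi_l$ is at most $-\nu'$.

The extra terms $\langle g_l',x_n-x_l\rangle$ are nonpositive for $l=1$, zero for $1<l<n_0$, and $O(d_0\phi)$ for $l=n_0$. The pieces with $l>n_0$ are $O(d_0\phi)$ at every iterate. For large $T$, piece $n$ is thus the only active piece at $x_n$ when $n\le n_0$.

When $n>n_0$, (13) and (16) show that the active pieces are those from the block of $n$, all of which have gradient $g_n$. Hence $\nabla f(x_n)=g_n$ for every $n$, and our sequence is the run of AdamW-PMA on $f$.

**Bounded iterates.** Let $x^*$ be $x_{n_0+1}$ with its $E_k$-components removed. The same estimates give $f(x^*)=0$, so $x^*$ is a minimizer. By (15), the $E_k$-components of any iterate have total $\ell_\infty$ norm $O(\sqrt\phi\log T)=o(1)$.

Along the constant vector of each group, the momentum is at most $2G\beta^{t-1}$, and $U_n\ge G^2$. The inequality $(1-\beta^t)/(1-\beta)\ge t\beta^{(t-1)/2}$ bounds the total displacement along that vector by
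$$\sum_t4\sqrt K\alpha_t\beta^{t-1}\le C\gamma_1\sum_t\beta^{(t-1)/2}\le\frac{C\gamma_1}{1-\beta}\le\frac D2 .$$
So Assumption 1 holds.

**The regret.** By (10), (13) and (16), for large $T$,
$$R_K(T)\ge cTd_0\phi\,\frac{\beta^{10}K^{3/2}}{1-\beta}\ge c\,dG\gamma\beta^7\sqrt{KT}.\qquad\square$$

*Proof of Theorem 2.* Since $\gamma\le D$, Lemma 6 accounts for both $D^2/(\gamma\sqrt K)$ and $\gamma/\sqrt K$. If $\beta^6K<C_0$, then $K\beta^7<C_0$, and it accounts for the remaining term as well. Otherwise, take whichever of the instances in Lemmas 6 and 9 has the larger regret. □

## C PROOF OF PROPOSITION 1

Index the coordinates by $\omega\in\{\pm1\}^n$, and let $h_i(\omega)=\omega_i$. At the $k$-th distinct query $z_k$, choose an unused index $i_k$ and a sign $s_k$ that maximize $s_k\langle h_{i_k},z_k\rangle$. Complete the list arbitrarily if there are fewer than $n$ queries. For small $\varepsilon>0$, set
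$$f_0(x)=\max_{k\le n}\big(Gs_k\langle h_{i_k},x\rangle-k\varepsilon\big).$$
At $z_k$, all later pieces are strictly below piece $k$. The oracle can therefore answer using the first $k$ pieces, and $f_0(z_k)\ge-n\varepsilon$.

Let $S=\sum_ks_kh_{i_k}$ and $x^*=-D\operatorname{sign}(S)$. For uniform $\omega$, Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}$. By symmetry,
$$f_0(x^*)\le-dGD\,\mathbb E|S|/n\le-dGD/\sqrt{3n}.$$
For small enough $\varepsilon$, the function $f=\max\{f_0,f_0(x^*)\}$ has the required properties. □
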